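\documentclass{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exam}{Example}
\newtheorem*{remk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cop}{\mathfrak{C}}
\newcommand{\Shuf}{\mathfrak{S}}
\newcommand{\Orb}{\mathcal{O}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Inv}{Inv}

\begin{document}

\begin{frontmatter}
\title{Copulas with unit $*$-norm and a measure of dependence satisfying all of R\'enyi's postulates}
\author{Claude}
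\date{Autonomous unpublished manuscript}

\begin{abstract}
Using a probabilistic formula for the $*$-norm of Ruankong, Santiwipanont and Sumetkijakan, we determine when their measure of dependence $\omega_*$ is maximal. For continuous random variables, $\omega_*(X,Y)=1$ if and only if $f(X)-g(Y)$ is almost surely rational for some Borel functions $f,g$ such that $f(X)$ has a continuous distribution. This is also equivalent to the uniform denseness of the two-sided shuffles of their copula, and it is strictly weaker than implicit dependence. We compute $\omega_*$ for jointly normal variables and find that it violates the last postulate of R\'enyi. An explicit extension and rescaling of $\omega_*$ then satisfies all seven postulates for arbitrary non-constant random variables. On copulas, its set of maximizers is the smallest possible among shuffle-invariant measures that are maximal and Sobolev-continuous at the Min copula.
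\end{abstract}
\end{frontmatter}

\section{Introduction}

A measure of dependence is understood largely through the pairs of random variables at which it takes its extreme values. The postulates of R\'enyi \cite{renyi} say exactly when the value is zero, but they give only a sufficient condition for the value one. The maximal correlation coefficient satisfies all the postulates, yet it equals one as soon as a single nontrivial event is determined by each of the two variables. For continuous variables, Linfoot's coefficient \cite{linfoot} equals one whenever the copula has a singular component, and the Hellinger correlation \cite{hellinger} equals one whenever the copula is singular.

Siburg and Stoimenov \cite{siburg} measured the dependence of continuous variables by the Sobolev norm of their copula. Ruankong, Santiwipanont and Sumetkijakan \cite{RSS} maximized this norm over shuffles of both variables, obtaining the $*$-norm and a measure $\omega_*$. Their main theorem \cite[Theorem 6.1]{RSS} verifies R\'enyi's postulates for continuous variables, apart from the one on normal distributions, which is left undecided. They show that $\omega_*=1$ under complete dependence, and more generally for products of a left invertible and a right invertible copula. A related measure was constructed in \cite{kamnitui}. Sumetkijakan \cite{implicit} later noted that both measures equal one under \emph{implicit dependence}, that is, when $f(X)=g(Y)$ almost surely with $f(X)$ continuous; see \cite{yanpaisan} for recent work on this class. To our knowledge, this is the widest sufficient condition on record, and no characterization has been given.

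We shall show that the exact condition, for continuous variables, is implicit dependence \emph{modulo the rationals}: $f(X)-g(Y)\in\Q$ almost surely, with $f(X)$ continuous. The same condition identifies the copulas that can replace Min in the denseness theorem of Mikusi\'nski, Sherwood and Taylor \cite{MST}, and in its Sobolev counterpart \cite[Theorem 3.4]{RSS}, when both variables are shuffled. It holds for every copula concentrated on countably many straight lines, but fails for a copula concentrated on finitely many graphs of M\"obius maps. In the Sobolev norm it defines a residual set of copulas, whereas the implicit dependence copulas form a meagre set.

We then settle the undecided postulate in the negative by computing $\omega_*$ for normal variables. The computation also shows how to rescale $\omega_*$. Together with a normalization for atoms, this gives a measure $\delta$ that satisfies all seven postulates with no continuity assumption on the variables. We determine all pairs with $\delta=1$. On copulas, the set $\{\delta=1\}$ is strictly smaller than the corresponding set for each of the three coefficients in the first paragraph. It cannot be made smaller by any shuffle-invariant measure that is maximal and Sobolev-continuous at Min.

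Section 2 collects the required facts on copulas. Section 3 expresses $\omega_*$ through random variables and decomposes it over their common events. Section 4 characterizes copulas with unit $*$-norm, and Section 5 treats normal distributions. The measure $\delta$ is defined and studied in Section 6.

\section{Basics of copulas and the $*$-norm}

A random variable is \emph{continuous} if its law has no atoms, and \emph{uniform} if its law is Lebesgue measure $m$ on $[0,1]$. Let $\Cop$ be the set of bivariate copulas. We write $\mu_C$ for the doubly stochastic measure of $C$, $C^T$ for its transpose, $M(x,y)=\min(x,y)$ and $\Pi(x,y)=xy$. The $*$-product and the Sobolev norm are
\[
A*B(x,y)=\int_0^1\partial_2A(x,t)\,\partial_1B(t,y)\,dt,\qquad
\norm{C}^2=\iint_{[0,1]^2}|\nabla C|^2 .
\]
The total variation distance is $d_{TV}(C,D)=\sup_H|\mu_C(H)-\mu_D(H)|$, where $H$ ranges over Borel sets. Uniform convergence of copulas is equivalent to weak convergence of their measures. It is implied by Sobolev convergence and by convergence in $d_{TV}$.

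We use the following known facts.
\begin{enumerate}
\item $(\Cop,*)$ is a monoid with identity $M$ and null element $\Pi$. The product is separately continuous in the uniform norm and jointly continuous in the Sobolev norm \cite{DNO,DO}.
\item If $X,Y,Z$ are continuous and $X,Z$ are conditionally independent given $Y$, then $C_{X,Z}=C_{X,Y}*C_{Y,Z}$ \cite{DNO}.
\item Every copula satisfies $2/3\le\norm{C}^2\le1$. The copulas of norm one are the invertible ones, and also the mutual complete dependence copulas \cite{siburg}. They form a group $\Inv\Cop$.
\item The \emph{shuffles of Min} are the copulas $C_{U,s(U)}$, where $U$ is uniform and $s$ is a piecewise continuous measure-preserving bijection of $[0,1]$. They form a subgroup $\Shuf$ of $\Inv\Cop$, and $\Shuf$ is uniformly dense in $\Cop$ \cite{MST}.
\end{enumerate}
For continuous $X,Y$ with copula $C$, the definitions of \cite{RSS} are
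\[
\norm{C}_*=\sup_{A,B\in\Inv\Cop}\norm{A*C*B},\qquad
\omega_*(X,Y)^2=3\norm{C}_*^2-2 .
\]
We call the members of $\Orb(C)=\{S*C*T\colon S,T\in\Shuf\}$ the \emph{two-sided shuffles} of $C$; compare \cite{DSS,RSS}. They are the distribution functions of the pairs $\bigl(s(F_X(X)),t(F_Y(Y))\bigr)$, with $s,t$ as in Fact 4.

\begin{lem}\label{lem:weak}
If copulas $C_n$ converge uniformly to $C$, then $\nabla C_n\to\nabla C$ weakly in $L^2$. If also $\norm{C}=1$, then $\norm{C_n-C}\to0$.
\end{lem}
\begin{proof}
The gradients are bounded in $L^2$ and converge as distributions, hence weakly. If $\norm{C}=1$, then $\norm{C_n-C}^2\le2-2\langle\nabla C_n,\nabla C\rangle\to0$.
\end{proof}

\begin{lem}\label{lem:orbit}
For all $A,B,C\in\Cop$, the copula $A*C*B$ lies in the uniform closure of $\Orb(C)$. Moreover,
\[
\norm{C}_*=\sup_{D\in\Orb(C)}\norm{D}=\sup_{A,B\in\Cop}\norm{A*C*B},
\]
and the $*$-norm is lower semicontinuous on $\Cop$ for uniform convergence.
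\end{lem}
\begin{proof}
By Facts 1 and 4, the closure contains $S*C*B$ for every $S\in\Shuf$. Letting $S\to A$ shows that it contains $A*C*B$. The Sobolev norm is lower semicontinuous by Lemma \ref{lem:weak}, so the two displayed suprema agree, and $\norm{C}_*$ lies between them. Finally, the $*$-norm is the supremum of the lower semicontinuous functions $C\mapsto\norm{S*C*T}$.
\end{proof}

\section{The $*$-norm and a probabilistic interpretation}

In this section $X$ and $Y$ are arbitrary random variables. Let $R_1,R_2$ be uniform, with $(X,Y)$, $R_1$, $R_2$ independent.

\begin{defn}
A \emph{score} of $X$ is a uniform variable $U=u(X,R_1)$, and a score of $Y$ is a uniform variable $V=v(Y,R_2)$, where $u,v$ are Borel. A score is \emph{deterministic} if it does not involve the auxiliary variable.
\end{defn}

By taking conditional quantiles, every coupling of $Y$ with a uniform variable can be realized by a score. For uniform $V$, the coefficient of Dette, Siburg and Stoimenov \cite{dette} and Chatterjee \cite{chatterjee} is
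\begin{equation}\label{eq:xi}
\xi(V|X)=6\int_0^1\Var\PP(V\le t\mid X)\,dt=1-3\,\E|V-\tilde V| ,
\end{equation}
where $V,\tilde V$ are conditionally independent and identically distributed given $X$. The second equality follows from
\begin{equation}\label{eq:abs}
|a-b|=\int_0^1(\one_{a\le t}-\one_{b\le t})^2\,dt,\qquad a,b\in[0,1].
\end{equation}
Define $\xi_*(Y|X)=\sup_V\xi(V|X)$, where $V$ ranges over the scores of $Y$, and define $\xi_*(X|Y)$ symmetrically.

\begin{prop}\label{prop:formula}
If $X$ and $Y$ are continuous, then
\begin{equation}\label{eq:formula}
\omega_*(X,Y)^2=\tfrac12\bigl(\xi_*(Y|X)+\xi_*(X|Y)\bigr),
\end{equation}
and deterministic scores suffice in both suprema.
\end{prop}
\begin{proof}
For a score $V$ of $Y$, Fact 2 gives
\[
\xi(V|X)=6\iint\bigl(\partial_1(C*C_{Y,V})\bigr)^2-2 .
\]
By Fact 1 and Lemma \ref{lem:weak}, this is a lower semicontinuous function of $C_{Y,V}$. By Fact 4, the supremum may therefore be restricted to scores with $C_{Y,V}\in\Shuf$, which are deterministic. The same holds for scores $U$ of $X$.

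If $S=C_{U,X}$ and $T=C_{Y,V}$ belong to $\Shuf$, then $U$ and $V$ generate the same $\sigma$-algebras as $X$ and $Y$, up to null sets. Hence
\[
3\norm{S*C*T}^2-2=\tfrac12\bigl(\xi(V|U)+\xi(U|V)\bigr)=\tfrac12\bigl(\xi(V|X)+\xi(U|Y)\bigr).
\]
Maximize separately over $S$ and $T$, and apply Lemma \ref{lem:orbit}.
\end{proof}

From now on, \eqref{eq:formula} serves as the definition of $\omega_*$ for arbitrary $X,Y$. It also applies to random vectors, since $\R^d$ is Borel isomorphic to $\R$.

\begin{lem}\label{lem:dpi}
If $X',X,Y,Y'$ form a Markov chain in this order, then $\xi_*(Y'|X')\le\xi_*(Y|X)$. Consequently, $\omega_*(X',Y')\le\omega_*(X,Y)$.
\end{lem}
\begin{proof}
If $V$ is a score of $Y'$, then $X',X,Y,V$ is a Markov chain. Thus $\PP(V\le t\mid X')=\E[\PP(V\le t\mid X)\mid X']$, and Jensen's inequality gives $\xi(V|X')\le\xi(V|X)$. A score of $Y$ with the same conditional law given $Y$ as $V$ has the same joint law with $X$. So $\xi(V|X)\le\xi_*(Y|X)$. Reversing the chain gives the inequality for the other term of \eqref{eq:formula}.
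\end{proof}

Next we compare $\omega_*$ with the largest Spearman footrule of two scores,
\[
\psi(X,Y)=\sup_{U,V}\bigl(1-3\,\E|U-V|\bigr).
\]
The Cauchy--Schwarz step below is the known bound between the footrule and $\xi$; see \cite{rockel}.

\begin{lem}\label{lem:footrule}
We have $\psi^2\le\omega_*^2\le\psi$. If $X,Y$ are continuous with copula $C$, then the supremum defining $\psi$ may be restricted to deterministic scores with $C_{U,V}\in\Orb(C)$.
\end{lem}
\begin{proof}
Given a score $V$ of $Y$, let $U$ be a score of $X$ with the same conditional law given $X$ as $V$. Then $U$ can serve as $\tilde V$ in \eqref{eq:xi}. Hence $0\le\xi_*(Y|X)\le\psi$.

Any scores $U,V$ are conditionally independent given $X$. By \eqref{eq:abs} and the Cauchy--Schwarz inequality,
\[
1-3\,\E|U-V|=6\int_0^1\Cov\bigl(\one_{U\le t},\PP(V\le t\mid X)\bigr)\,dt\le\xi(V|X)^{1/2},
\]
because $6\int_0^1t(1-t)\,dt=1$. So $\psi^2\le\xi_*(Y|X)\le\psi$, and likewise for $\xi_*(X|Y)$.

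The last assertion follows from Lemma \ref{lem:orbit}, since $C_{U,V}=C_{U,X}*C*C_{Y,V}$ and $\E|U-V|$ is continuous under weak convergence.
\end{proof}

The \emph{common $\sigma$-algebra} $\G$ of $X$ and $Y$ consists of the events that agree, up to null sets, both with an event of $\sigma(X)$ and with an event of $\sigma(Y)$. It is the common part in the sense of G\'acs and K\"orner \cite{GK}. Implicit dependence means that $\G$ has no atoms; compare \cite{implicit}. The following identity contains the fact that $\omega_*=1$ in that case.

\begin{thm}\label{thm:atoms}
Let $\Omega_1,\Omega_2,\dots$ be the atoms of $\G$, if any, and put $p_i=\PP(\Omega_i)$. Let $\omega_{*,i}$ be the value of $\omega_*(X,Y)$ under $\PP_i=\PP(\cdot\mid\Omega_i)$. Then
\[
1-\omega_*(X,Y)^2=\sum_{i\ge1}p_i^2\,(1-\omega_{*,i}^2).
\]
\end{thm}
\begin{proof}
Let $\xi_i$ be the value of $\xi_*(Y|X)$ under $\PP_i$. By symmetry, it suffices to prove $1-\xi_*(Y|X)=\sum_{i\ge1}p_i^2(1-\xi_i)$.

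Let $V$ be a score of $Y$, and let $F_i$ be its distribution function under $\PP_i$. Then $F_i$ is Lipschitz with constant $1/p_i$, and $F_i(V)$ is a score of $Y$ under $\PP_i$. Since $\Omega_i$ is determined by $X$, the variables $V,\tilde V$ remain conditionally independent and identically distributed given $X$ under $\PP_i$. Therefore
\begin{align*}
1-\xi(V|X)&\ge3\sum_{i\ge1}p_i\,\E_i|V-\tilde V|\\
&\ge3\sum_{i\ge1}p_i^2\,\E_i|F_i(V)-F_i(\tilde V)|\ge\sum_{i\ge1}p_i^2(1-\xi_i).
\end{align*}

For the reverse inequality, let $\Omega_0$ be the complement of the atoms and $p_0=\PP(\Omega_0)$. If $p_0>0$, then $\G$ is atomless on $\Omega_0$, so some $\G$-measurable $V_0$ is uniform under $\PP(\cdot\mid\Omega_0)$. For $i\ge1$, choose a score $V_i$ of $Y$ under $\PP_i$ whose coefficient \eqref{eq:xi} is at least $\xi_i-\eps$. Put
\[
V=\sum_{0\le j<i}p_j+p_iV_i\quad\text{on }\Omega_i,\qquad i\ge0.
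\]
Each $\Omega_i$ is determined by $Y$, so $V$ is a score of $Y$. On $\Omega_0$ it is a function of $X$, so $V=\tilde V$ there. Hence $1-\xi(V|X)\le\sum_{i\ge1}p_i^2(1-\xi_i+\eps)$. Let $\eps\to0$.
\end{proof}

\begin{cor}\label{cor:gamma}
Put $\gamma(Y)=1-\sum_y\PP(Y=y)^2$. Then $\xi_*(Y|Y)=\gamma(Y)$, and both $\xi_*(Y|X)$ and $\xi_*(X|Y)$ are at most $\min\{\gamma(X),\gamma(Y)\}$.
\end{cor}
\begin{proof}
For the pair $(Y,Y)$, the atoms of $\G$ are the non-null events $\{Y=y\}$, and $\omega_{*,i}=0$ on each. This gives the equality. For the bounds, apply Lemma \ref{lem:dpi} to the chains $X,Y,Y,Y$ and $X,X,X,Y$, and use symmetry.
\end{proof}

\section{Copulas with unit $*$-norm}

The next two lemmas assemble events that are nearly common to $X$ and $Y$ into the digits of two nearly equal random variables. The idea comes from the work of Jones and Schmidt \cite{JS} on asymptotically invariant sets of group actions. Our proofs do not use their theorem.

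\begin{lem}\label{lem:digits}
Let $X,Y$ be continuous with $\omega_*(X,Y)=1$, and let $\eps>0$. Then there are Borel functions $f,g$ such that $f(X)$ and $g(Y)$ are uniform, $f(X)-g(Y)\in\Q$ a.s., and $\PP(f(X)\ne g(Y))<\eps$.
\end{lem}
\begin{proof}
We first prove a claim. Let $\mathcal P\subset\sigma(X)$ and $\mathcal Q\subset\sigma(Y)$ be partitions with $k$ cells each, and let $\eta>0$. Then there are $\{-1,1\}$-valued variables $a(X)$ and $b(Y)$, with mean zero on every cell of $\mathcal P$ and of $\mathcal Q$ respectively, such that $\PP(a(X)\ne b(Y))<\eta$.

Choose $N$ with $\sqrt{k/N}<\eta/2$, and let $r_1,\dots,r_N$ be the first $N$ Rademacher functions on $[0,1]$. By Lemma \ref{lem:footrule}, there are deterministic scores $U,V$ with $\E|U-V|$ arbitrarily small. Since $U$ is uniform and each $r_j$ has finitely many jumps, we can arrange that
\[
\PP\bigl(r_j(U)\ne r_j(V)\bigr)<\eta/2\qquad(1\le j\le N).
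\]
Both $(r_j(U))_j$ and $(r_j(V))_j$ are orthonormal, so Bessel's inequality gives
\[
\sum_{j=1}^N\Bigl(\sum_{H\in\mathcal P}\bigl(\E[r_j(U)\one_H]\bigr)^2+\sum_{H\in\mathcal Q}\bigl(\E[r_j(V)\one_H]\bigr)^2\Bigr)\le2 .
\]
Fix $j$ for which the summand is at most $2/N$. The absolute values of its $2k$ expectations have sum at most $2\sqrt{k/N}$.

Since $\sigma(X)$ is atomless, we can make the mean of $r_j(U)$ on $H\in\mathcal P$ vanish by changing its sign on a $\sigma(X)$-measurable subset of $H$ of probability $\frac12|\E[r_j(U)\one_H]|$. Do this on every cell, and treat $r_j(V)$ in the same way. The changes have total probability at most $\sqrt{k/N}<\eta/2$. This proves the claim.

Now construct $a_n(X),b_n(Y)$ for $n\ge1$ inductively. At step $n$, apply the claim with $\eta=\eps2^{-n}$ to the partitions generated by the earlier $a$'s and by the earlier $b$'s. Each of the two sequences consists of independent fair signs. Hence
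\[
f(X)=\sum_{n\ge1}2^{-n-1}(1+a_n(X)),\qquad g(Y)=\sum_{n\ge1}2^{-n-1}(1+b_n(Y))
\]
are uniform, and they differ with probability less than $\eps$. By the Borel--Cantelli lemma, almost surely only finitely many signs differ. The difference $f(X)-g(Y)$ is then rational.
\end{proof}

Recall Rosenblatt's mixing coefficient \cite{rosenblatt},
\[
\alpha(X,Y)=\sup_{A\in\sigma(X),\,B\in\sigma(Y)}\Cov(\one_A,\one_B)\in[0,\tfrac14].
\]

\begin{lem}\label{lem:zeroone}
Suppose that $\G$ is trivial and $\alpha(X,Y)=1/4$. Then for every $\eps>0$ there are Borel $f,g$ with $f(X)$ continuous and $\PP(f(X)\ne g(Y))<\eps$.
\end{lem}
\begin{proof}
From $2\Cov(\one_A,\one_B)=\Var\one_A+\Var\one_B-\Var(\one_A-\one_B)$ we obtain $A_n\in\sigma(X)$ and $B_n\in\sigma(Y)$ with $\PP(A_n)\to1/2$ and $\PP(A_n\triangle B_n)\to0$. Along a subsequence, $\one_{A_n}$ and $\one_{B_n}$ have a common weak limit in $L^2$. It lies in both closed subspaces $L^2(\sigma(X))$ and $L^2(\sigma(Y))$. So it is $\G$-measurable and equals $1/2$.

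Thus $\PP(A_n\cap H)\to\PP(H)/2$ for every event $H$. We can therefore pass inductively to a further subsequence such that $\PP(A_n\triangle B_n)<\eps2^{-n}$ and each cell of the partition generated by $A_1,\dots,A_n$ has probability at most $(2/3)^n$. Put $f(X)=\sum_n3^{-n}\one_{A_n}$ and $g(Y)=\sum_n3^{-n}\one_{B_n}$. These differ with probability less than $\eps$. The value of $f(X)$ determines every $\one_{A_n}$, so $f(X)$ has no atoms.
\end{proof}

\begin{thm}\label{thm:unit}
Let $X,Y$ be continuous random variables with copula $C$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\norm{C}_*=1$, that is, $\omega_*(X,Y)=1$.
\item[(b)] There are Borel $f,g$ with $f(X)$ continuous and $f(X)-g(Y)\in\Q$ a.s.
\item[(c)] For every $\eps>0$ there are Borel $f,g$ with $f(X)$ continuous and $\PP(f(X)\ne g(Y))<\eps$.
\item[(d)] $C$ is a total variation limit of implicit dependence copulas.
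\item[(e)] The two-sided shuffles of $C$ are uniformly dense in $\Cop$.
\item[(f)] Every mutual complete dependence copula is a Sobolev limit of two-sided shuffles of $C$.
\item[(g)] Conditionally on each atom of $\G$, one has $\alpha(X,Y)=1/4$.
\end{enumerate}
\end{thm}
\begin{proof}
Since $X$ and $F_X(X)$ determine each other almost surely, and likewise for $Y$, we may assume that $X,Y$ are uniform.

(a)$\Rightarrow$(b). This is contained in Lemma \ref{lem:digits}.

(b)$\Rightarrow$(c). The fractional parts of $n!f(X)$ and $n!g(Y)$ agree with probability tending to one. The first is continuous, being a countable-to-one function of $f(X)$.

(c)$\Rightarrow$(a). Let $F$ be the distribution function of $f(X)$. Put $U=F(f(X))$ and $Z=F(g(Y))$. Then $U$ is a score of $X$ and $\PP(U\ne Z)<\eps$. Using the conditional law of $U$ given $Z$, construct $V=v(Z,R_2)$ so that $(Z,V)$ has the law of $(Z,U)$. Then $V$ is a score of $Y$ and $\PP(V\ne Z)<\eps$. Hence $\E|U-V|<2\eps$. So $\psi=1$, and Lemma \ref{lem:footrule} gives (a).

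(a)$\Rightarrow$(d). Take $f,g$ from Lemma \ref{lem:digits}. Write $\mu_C=\mu_1+\mu_2$, where $\mu_1$ is the restriction to $H=\{(x,y)\colon f(x)=g(y)\}$. The maps $(x,y)\mapsto f(x)$ and $(x,y)\mapsto g(y)$ both send $\mu_C$ to $m$, and they agree on $H$. So they send $\mu_2$ to the same measure $\nu$, of mass less than $\eps$.

Disintegrate the marginals of $\mu_2$ as $\int\sigma_z\,d\nu(z)$ and $\int\tau_z\,d\nu(z)$, where $\sigma_z$ and $\tau_z$ are probability measures on $f^{-1}(z)$ and $g^{-1}(z)$. Then $\mu_1+\int\sigma_z\otimes\tau_z\,d\nu(z)$ is doubly stochastic and concentrated on $H$. It defines an implicit dependence copula within distance $\eps$ of $C$.

(d)$\Rightarrow$(c). Use the functions $f,g$ of an implicit dependence copula $D$ with $d_{TV}(C,D)<\eps$.

(a)$\Rightarrow$(e). Lemma \ref{lem:footrule} gives $D_n=C_{U_n,V_n}\in\Orb(C)$ with $\E|U_n-V_n|\to0$. Hence $D_n\to M$ uniformly. For $S\in\Shuf$, the copulas $S*D_n$ belong to $\Orb(C)$ and converge to $S$. Now apply Fact 4.

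(e)$\Rightarrow$(f)$\Rightarrow$(a). The first implication is Lemma \ref{lem:weak}. The second follows by approximating $M$.

(a)$\Leftrightarrow$(g). By Theorem \ref{thm:atoms}, (a) holds exactly when $\omega_{*,i}=1$ for every atom. Under $\PP_i$, the variables $X,Y$ are continuous and their common $\sigma$-algebra is trivial. If $\alpha=1/4$ under $\PP_i$, then Lemma \ref{lem:zeroone} and (c)$\Rightarrow$(a) give $\omega_{*,i}=1$. Conversely, if $\omega_{*,i}=1$, apply Lemma \ref{lem:digits} under $\PP_i$. The indicators of $\{f(X)\le1/2\}$ and $\{g(Y)\le1/2\}$ have covariance at least $1/4-\eps$.
\end{proof}

Condition (c) can sometimes be read off from the set carrying the mass. We quote a consequence of the theorem of Connes, Feldman and Weiss \cite{CFW}. If a countable amenable group acts on $\R$ by Borel bijections preserving Lebesgue null sets, then on an invariant conull Borel set its orbit relation is an increasing union of Borel equivalence relations with finite classes.

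\begin{cor}\label{cor:lines}
If $\mu_C$ is concentrated on countably many straight lines, then $\norm{C}_*=1$. In particular, this holds for every countable convex combination of shuffles of Min.
\end{cor}
\begin{proof}
Let $(X,Y)$ have law $\mu_C$. Horizontal and vertical lines carry no mass. The other lines are graphs of affine bijections, which generate a countable solvable, hence amenable, group. Almost surely $X$ and $Y$ lie in the same orbit. Let $f_n(x)$ be the least element of the class of $x$ in the $n$th relation of the quoted theorem. Then $f_n$ is Borel and finite-to-one on a conull set, so $f_n(X)$ is continuous. Also $\PP(f_n(X)=f_n(Y))\to1$, which is condition (c).
\end{proof}

\begin{exam}
Let $\theta$ be irrational and $X$ uniform. Let $Y$ be $X$ or $X+\theta \bmod 1$, according to an independent fair coin. Then $\omega_*(X,Y)=1$ by Corollary \ref{cor:lines}. However, $f(X)=g(Y)$ a.s. implies $f=g$ a.e. and $f(x)=f(x+\theta\bmod1)$ a.e. By ergodicity of the rotation, $f$ is constant a.e. So $X$ and $Y$ are not implicitly dependent, and in fact $\G$ is trivial.
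\end{exam}

\begin{exam}\label{ex:mobius}
Lines cannot be replaced by graphs of M\"obius maps in Corollary \ref{cor:lines}. Bourgain and Yehudayoff \cite{BY} (see also \cite[Section 1.3.3]{BISG}) constructed a finite set $\Sigma\subset SL_2(\Q)$, acting by M\"obius maps, and $c>0$ such that
\[
m\Bigl([0,1]\cap\bigcup_{h\in\Sigma}h(A)\Bigr)\ge(1+c)\,m(A)
\]
for all Borel $A\subseteq[0,1]$ with $m(A)\le1/2$.

On the compact sets $I_h=\{x\in[0,1]\colon h(x)\in[0,1]\}$ we have $1/K\le h'\le K$ for some $K$. Let $\nu_h$ be the image of $m|_{I_h}$ under $x\mapsto(x,h(x))$, and let $\nu_h^T$ be its reflection in the diagonal. For small $\eta>0$, the two marginals of $\eta\sum_h(\nu_h+\nu_h^T)$ have the same density $w\le1/2$. Adding the measure $(1-w(x))\,dx$ on the diagonal gives the measure of a copula $C$. Let $(X,Y)$ have law $\mu_C$.

Suppose $\norm{C}_*=1$. For every $\eps>0$, Lemma \ref{lem:digits} gives Borel sets $A,B$ of measure $1/2$ with $\PP(\one_A(X)\ne\one_B(Y))<\eps$. The diagonal part yields $m(A\triangle B)\le2\eps$, so $\PP(X\in A,\,Y\notin A)\le3\eps$. Therefore
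\[
\frac c2\le\sum_{h\in\Sigma}m\bigl(h(A\cap I_h)\setminus A\bigr)
\le K\sum_{h\in\Sigma}\nu_h(A\times A^c)\le\frac{3K\eps}{\eta}.
\]
This is false for small $\eps$. Hence $\norm{C}_*<1$.
\end{exam}

The gap between implicit dependence and unit $*$-norm is large in the sense of category. Recall that $\Cop$ is complete in the Sobolev norm \cite{DO}.

\begin{prop}
In the Sobolev norm, the copulas with unit $*$-norm form a dense $G_\delta$ subset of $\Cop$, while the implicit dependence copulas form a meagre subset.
\end{prop}
\begin{proof}
The first set is a $G_\delta$ by Lemma \ref{lem:orbit}. For denseness we use the check-min approximations of \cite{MT}. Let $(X,Y)$ have law $\mu_C$, and put
\[
U_n=(\lfloor nX\rfloor+R_1)/n,\qquad V_n=(\lfloor nY\rfloor+R_1)/n .
\]
These variables are uniform and $nU_n=nV_n\bmod1$, so their copula $C_n$ has unit $*$-norm. Since $|V_n-Y|\le1/n$, the function $\partial_1C_n(\cdot,t)$ is within $2/n$ in $L^1$ of the step function obtained by averaging $\partial_1C(\cdot,t)$ over the intervals $[k/n,(k+1)/n)$. These step functions converge to $\partial_1C(\cdot,t)$ in $L^1$. Boundedness and symmetry give $\norm{C_n-C}\to0$.

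Now let $H$ be a finite union of intervals with rational endpoints and $m(H)=1/2$. Let $\mathcal N_H$ be the set of copulas $C$ with
\[
\mu_{(C*C^T)^{*k}}(H\times H)\ge1/3\qquad\text{for all }k\ge1 .
\]
This set is closed by Fact 1. It contains no copula $D=(1-\eps)C+\eps\Pi$ with $\eps>0$, because $(D*D^T)^{*k}\to\Pi$. So it is nowhere dense.

For an implicit dependence copula, there are sets $A,B$ of measure $1/2$ with $\one_A(X)=\one_B(Y)$ a.s. Then $\mu_{(C*C^T)^{*k}}(A\times A)=1/2$ for all $k$. Choosing $H$ with $m(A\triangle H)<1/12$ gives $C\in\mathcal N_H$. There are only countably many such sets $H$.
\end{proof}

\section{The $*$-norm of Gaussian copulas}

Let $\Phi$ be the standard normal distribution function. We quote the following inequality; see also \cite[Theorem 1.1]{MN}.

\begin{thm}[Borell \cite{borell}]\label{thm:borell}
Let $Z,Z'$ be jointly normal vectors in $\R^d$, each standard, with cross-covariance matrix $rI$, where $0\le r\le1$. If $B$ is Borel and $\PP(Z\in B)=t$, then
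\[
\PP(Z\in B,\,Z'\in B)\le\PP\bigl(\Phi(Z_1)\le t,\ \Phi(Z_1')\le t\bigr).
\]
\end{thm}

Put
\[
\varphi(r)=\frac3\pi\arcsin\frac{1+r}{2}-\frac12,\qquad0\le r\le1 .
\]
It is known that Chatterjee's coefficient of a normal pair with correlation $\rho$ is $\varphi(\rho^2)$ \cite{fuchs}. The point of the next theorem is that no shuffle increases this value.

\begin{thm}\label{thm:gauss}
Let $X,Y$ be non-constant jointly normal random vectors with largest canonical correlation $\rho$. Then $\omega_*(X,Y)^2=\varphi(\rho^2)$.
\end{thm}
\begin{proof}
After affine changes of variables that are injective on the supports, we may assume that $X$ and $Y$ are standard, with diagonal cross-covariance matrix. Let its entries be $\rho=\rho_1\ge\rho_2\ge\dots\ge0$, padded with zeros up to the dimension $d$ of $Y$. If $\tilde Y$ is a conditionally independent copy of $Y$ given $X$, then $(Y,\tilde Y)$ is normal with cross-covariance matrix $\operatorname{diag}(\rho_i^2)$.

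By Proposition \ref{prop:formula}, it suffices to consider deterministic scores $V=v(Y)$. Fix $t$ and put $B=\{v\le t\}$. Let $(c_k)$ be the coefficients of $\one_B$ in the orthonormal Hermite basis, and take $Z,Z'$ as in Theorem \ref{thm:borell} with $r=\rho^2$. Then
\begin{align*}
\E\bigl[\PP(V\le t\mid X)^2\bigr]&=\PP(Y\in B,\,\tilde Y\in B)=\sum_kc_k^2\prod_{i=1}^d\rho_i^{2k_i}\\
&\le\sum_kc_k^2\,r^{k_1+\dots+k_d}=\PP(Z\in B,\,Z'\in B)\\
&\le\PP\bigl(\Phi(Z_1)\le t,\ \Phi(Z_1')\le t\bigr).
\end{align*}
Equality holds for every $t$ when $V=\Phi(Y_1)$. Let $N$ be standard normal and independent of $(Z,Z')$. Integrating over $t$ gives
\[
\xi_*(Y|X)=6\,\PP(Z_1\le N,\,Z_1'\le N)-2
=6\Bigl(\frac14+\frac1{2\pi}\arcsin\frac{1+r}2\Bigr)-2=\varphi(r).
\]
Here we used the normal orthant formula for $Z_1-N$ and $Z_1'-N$, whose correlation is $(1+r)/2$. The same argument applies to $\xi_*(X|Y)$.
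\end{proof}

\begin{cor}\label{cor:fails}
Every Gaussian copula satisfies $\norm{C}_*=\norm{C}$. If its correlation $\rho$ satisfies $0<|\rho|<1$, then $\omega_*<|\rho|$.
\end{cor}
\begin{proof}
For standard normal $X,Y$, the proof above shows that the scores $\Phi(X)$ and $\Phi(Y)$ are optimal. The function $\varphi$ is strictly convex with $\varphi(0)=0$ and $\varphi(1)=1$, so $\varphi(\rho^2)<\rho^2$.
\end{proof}

\section{An application: a measure satisfying all of R\'enyi's postulates}

R\'enyi \cite{renyi} asked for the following properties.
\begin{enumerate}
\item[R1.] $\delta(X,Y)$ is defined whenever neither variable is a.s. constant.
\item[R2.] $\delta$ is symmetric.
\item[R3.] $0\le\delta\le1$.
\item[R4.] $\delta$ vanishes exactly at independent pairs.
\item[R5.] $\delta=1$ when one variable is a.s. a Borel function of the other.
\item[R6.] $\delta$ is unchanged when Borel bijections are applied to $X$ and to $Y$.
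\item[R7.] $\delta=|\rho|$ for a normal pair with correlation $\rho$.
\end{enumerate}
The measure $\omega_*$ of \cite{RSS} is defined only for continuous variables, and it violates R7 by Corollary \ref{cor:fails}. Corollary \ref{cor:gamma} and Theorem \ref{thm:gauss} supply the two corrections needed. Dividing by the smaller self-dependence follows Bell's treatment of mutual information \cite{bell}. Calibrating on normal pairs follows Linfoot \cite{linfoot}.

\begin{defn}
For non-constant random variables $X,Y$, with $\omega_*$ given by \eqref{eq:formula}, let
\[
\delta(X,Y)=\left[2\sin\left(\frac\pi6+\frac\pi3\cdot
\frac{\omega_*(X,Y)^2}{\min\{\gamma(X),\gamma(Y)\}}\right)-1\right]^{1/2}.
\]
Equivalently, $\varphi(\delta^2)=\omega_*^2/\min\{\gamma(X),\gamma(Y)\}$.
\end{defn}

For continuous variables the denominator is one. Then $\delta$ is a continuous, strictly increasing function of $\norm{C}_*$, and we also write it as $\delta(C)$. In particular, statements 1, 4 and 5 below hold for $\omega_*$ as well.

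\begin{thm}\label{thm:main}
The measure $\delta$ satisfies R1--R7. Moreover, for non-constant $X,Y$, the following statements hold.
\begin{enumerate}
\item If $X,Y$ are continuous, then $\delta(X,Y)=1$ if and only if $f(X)-g(Y)\in\Q$ a.s. for some Borel $f,g$ with $f(X)$ continuous.
\item If $X,Y$ are discrete, then $\delta(X,Y)=1$ if and only if one is a.s. a function of the other.
\item In general, $\delta(X,Y)=1$ if and only if the following holds, possibly after interchanging $X$ and $Y$. Every non-null event $\{Y=y\}$ belongs to $\G$. The complement $N$ of these events is null, or else $X,Y$ are continuous under $\PP(\cdot\mid N)$ and satisfy the condition in 1 under this law.
\item If continuous variables $X',X,Y,Y'$ form a Markov chain, then $\delta(X',Y')\le\delta(X,Y)$.
\item On $\Cop$, the measure $\delta$ is lower semicontinuous in the uniform norm. It is continuous in the $*$-norm and in total variation.
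\end{enumerate}
\end{thm}
\begin{proof}
A non-constant variable has $\gamma>0$. So R1--R3 follow from \eqref{eq:formula} and Corollary \ref{cor:gamma}.

Independence clearly gives $\delta=0$. Conversely, suppose $\delta=0$, and consider the score $V=F_Y(Y-)+R_2\bigl(F_Y(Y)-F_Y(Y-)\bigr)$. By \eqref{eq:xi}, $V$ is independent of $X$. Since $Y=F_Y^{-1}(V)$ a.s., R4 follows.

If $Y=f(X)$, then $Y,X,Y,Y$ is a Markov chain. Lemma \ref{lem:dpi} and Corollary \ref{cor:gamma} give
\[
\gamma(Y)\le\omega_*(X,Y)^2\le\min\{\gamma(X),\gamma(Y)\},
\]
which proves R5. Borel bijections have Borel inverses, so they preserve the scores, the generated $\sigma$-algebras and $\gamma$. This gives R6. Theorem \ref{thm:gauss} gives R7.

Statement 1 is contained in Theorem \ref{thm:unit}, statement 2 is a special case of 3, and statement 4 follows from Lemma \ref{lem:dpi}.

To prove 3, let $y_i$ be the atoms of the law of $Y$, with masses $q_i$. Suppose first that every $\{Y=y_i\}$ belongs to $\G$. These events are then atoms of $\G$ on which $\omega_*$ vanishes. Let $\omega_{*,N}$ be the value of $\omega_*$ under $\PP(\cdot\mid N)$. Applying Theorem \ref{thm:atoms} under $\PP$ and under $\PP(\cdot\mid N)$ gives
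\[
\omega_*(X,Y)^2=\gamma(Y)-\PP(N)^2(1-\omega_{*,N}^2),
\]
where the last term is absent if $N$ is null. By Corollary \ref{cor:gamma} and Theorem \ref{thm:unit}, $\omega_{*,N}=1$ exactly when $X,Y$ are continuous under $\PP(\cdot\mid N)$ and satisfy the condition in 1. Also, by Corollary \ref{cor:gamma}, $\delta=1$ exactly when $\omega_*^2$ equals $\gamma(X)$ or $\gamma(Y)$. So it remains to show that $\omega_*^2=\gamma(Y)$ forces $\{Y=y_i\}\in\G$ for every $i$.

For a probability measure $\nu\le m/q$ on $[0,1]$ with distribution function $F$, we have
\[
\Delta(\nu):=3\iint|u-u'|\,d\nu\,d\nu\ \ge\ 3q\iint|F(u)-F(u')|\,d\nu\,d\nu=q .
\]
Equality forces $u-qF(u)$ to be $\nu$-a.e. constant. In that case $\nu$ is the uniform law on an interval of length $q$.

If $\omega_*^2=\gamma(Y)$, then $\xi_*(X|Y)=\gamma(Y)$ by Corollary \ref{cor:gamma}. Take scores $U_n$ of $X$ with $\xi(U_n|Y)\to\gamma(Y)$, and let $\nu_{n,i}\le m/q_i$ be the law of $U_n$ given $Y=y_i$. By \eqref{eq:xi},
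\[
\sum_iq_i^2\le\sum_iq_i\,\Delta(\nu_{n,i})\le1-\xi(U_n|Y)\longrightarrow\sum_iq_i^2 .
\]
Thus $\Delta(\nu_{n,i})\to q_i$ for each $i$. Fix $i$. Along a subsequence, $\nu_{n,i}$ converges weakly, and the limit must be the uniform law on an interval $J$ of length $q_i$. Since $\PP(U_n\in J)=q_i$ and $\nu_{n,i}(J)\to1$, we get $\one_{U_n\in J}\to\one_{Y=y_i}$ in $L^1$. Conditioning on $(X,Y)$ gives $\PP(U_n\in J\mid X)\to\one_{Y=y_i}$ in $L^1$. Hence $\{Y=y_i\}\in\G$.

In 5, lower semicontinuity follows from Lemma \ref{lem:orbit}, and continuity in the $*$-norm from the triangle inequality. For total variation, put $h=\partial_1C(\cdot,t)$ and $k=\partial_1D(\cdot,t)$. These functions take values in $[0,1]$, so
\[
\int_0^1(h^2-k^2)\le2(\mu_C-\mu_D)\bigl(\{h>k\}\times[0,t]\bigr)\le2\,d_{TV}(C,D).
\]
By symmetry, $\bigl|\norm{C}^2-\norm{D}^2\bigr|\le4\,d_{TV}(C,D)$. Shuffling preserves $d_{TV}$, so the same bound holds for the $*$-norm.
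\end{proof}

The last result shows that the class in Theorem \ref{thm:unit} does not depend on the particular construction of $\omega_*$.

\begin{thm}\label{thm:minimal}
Let $\lambda\colon\Cop\to[0,1]$ satisfy $\lambda(M)=1$ and at least one of the following conditions.
\begin{enumerate}
\item[(i)] $\lambda(S*C*T)=\lambda(C)$ for all $C\in\Cop$ and $S,T\in\Shuf$, and $\lambda$ is continuous at $M$ in the Sobolev norm.
\item[(ii)] $\lambda(A*C*B)\le\lambda(C)$ for all $A,B,C\in\Cop$, and $\lambda$ is continuous at $M$ in total variation.
\end{enumerate}
Then $\lambda(C)=1$ whenever $\delta(C)=1$. The measure $\delta$ itself satisfies both conditions.
\end{thm}
\begin{proof}
Let $\delta(C)=1$. Under (i), Theorem \ref{thm:unit}(f) gives $D_n\in\Orb(C)$ with $\norm{D_n-M}\to0$. Hence $\lambda(C)=\lambda(D_n)\to1$.

Under (ii), take $f,g$ from Lemma \ref{lem:digits} and put $D=C_{f(X),g(Y)}$. By Fact 2, $D$ has the form $A*C*B$. Comparing $(f(X),g(Y))$ with $(f(X),f(X))$ gives $d_{TV}(D,M)<\eps$. Hence $\lambda(C)\ge\lambda(D)\to1$ as $\eps\to0$.

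For $\delta$, the invariance and the inequality follow from Lemma \ref{lem:orbit}. Since $\delta$ is lower semicontinuous in the uniform norm and maximal at $M$, it is continuous at $M$ in that norm. It is therefore continuous at $M$ in both stronger topologies.
\end{proof}

\begin{remk}
If $\delta(C)=1$, then the maximal correlation is one by Lemma \ref{lem:digits}. Also $C$ is singular, because the set $\{f(x)-g(y)\in\Q\}$ is Lebesgue null. So Linfoot's coefficient and the Hellinger correlation equal one too.

All three converses fail for one copula, the ordinal sum of two copies of the copula in Example \ref{ex:mobius}. It is singular and has a nontrivial common event, so the three coefficients equal one. By Theorem \ref{thm:atoms}, each copy contains an atom of $\G$ with $\omega_{*,i}<1$, and hence $\delta<1$.
\end{remk}

\end{document}
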